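# A Note on Round Trips, Inferential Error and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider sequential testing among finitely many constant drifts of Wiener data, the drifts lying on a sphere and spanning $d$ dimensions. An agent's model of one alternative is arbitrary but locally equivalent to the truth. We ask how much the agent's log-odds error must change when the objective belief makes a round trip on a single sample path, assuming no functional relation between the two beliefs. For $d\le3$ the change always vanishes if and only if the model is a mixture of drifts on the sphere. For $d\le 3$ and a model absolutely continuous with respect to the truth, the worst-case change is at least $1/2$ of the model's Rényi divergence of order infinity. For $d\ge4$ exact round trips do not occur; if a trip need only close within a fixed positive tolerance, the bound holds with $1/3$. Both constants are best possible.

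## 1 Introduction

When an objective probability returns to an earlier level, one may check whether the belief of a misspecified agent has returned too. Wren (2025) studies this property, *path-independence*, for binary tests. That note argues that, under a richness condition, one belief can be a time-homogeneous continuous function of another only if the two differ by their priors alone. The hypothesis is strong: a single function must serve across sample paths and, in the proof, across priors. The conclusion is qualitative.

We determine how far this result can be taken for Wiener-drift tests. We keep only the round trip itself, on one path and at one prior, and allow several hypotheses. Let $\Delta$ be the worst-case change of the log-odds error over a round trip. For test models $Q$ absolutely continuous with respect to the true law $P$, we find the largest constant $\kappa$ such that

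$$\Delta\ \ge\ \kappa\,\log\Big\|\frac{dQ}{dP}\Big\|_\infty .$$

For drifts that lie on a sphere and span $d$ dimensions, it is:

| | exact round trips | any fixed tolerance $\eta>0$ |
|---|---|---|
| $d\le3$ | $1/2$ | $1/2$ |
| $d\ge4$ | $0$ | $1/3$ |

Thus exact round trips expose every such misspecification in up to three simultaneous independent binary tests, and none in four. For $d\le3$ we also classify all locally equivalent models with $\Delta=0$.

Earlier characterisations begin by assuming that the process is a function of specified state-variables. Truman et al. (2010) characterise Girsanov densities that are smooth functions of time and state. Campbell & Engelund (2026) do so for posteriors in binary diffusion experiments. Obłój (2006) characterises the local martingales that are functions of Brownian motion and its maximum. Here the existence of such a function is a conclusion. To our knowledge, neither this nor the sharp constants have appeared before. We use the intersection theorem of Dvoretzky et al. (1950), and an example in Section 4 adapts a construction of Wolff (1921).

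Two restrictions should be kept in mind. The objective laws have constant drifts, so we do not cover every test considered by Wren (2025). The bounds concern essential suprema, not averages.

## 2 Setup

### 2.1 Wiener-Drift Tests

The data are $D_t=Bt+W_t\in\mathbb R^m$, where $W$ is a standard Wiener process. The outcome $B$ belongs to a finite set $\Theta$ containing the baseline $0$ and at least one other point. Write $P_\vartheta$ for the law with drift $\vartheta$. The filtration $\{\mathcal F_t\}$ is that of the data, made right-continuous and augmented by the sets that are null at a finite time. Its martingales are taken continuous.

Identify the span of $\Theta$ with $\mathbb R^d$. **Throughout, $\Theta$ lies on a sphere $S\subset\mathbb R^d$**, with centre $c$. Let $Y_t$ be the projection of $D_t$ on $\mathbb R^d$, minus $ct$. Since $|\vartheta|^2=2\vartheta\cdot c$ on $S$,

$$\frac{dP_\vartheta}{dP_0}\Big|_{\mathcal F_t}=e^{\vartheta\cdot Y_t},\qquad \vartheta\in S. \tag{1}$$

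For any strictly positive prior, the objective posterior $p_t$ therefore satisfies $p_s=p_t$ if and only if $Y_s=Y_t$.

**Remark 1.** The assumption covers $k$ affinely independent drifts, with $d=k-1$. It also covers $d$ simultaneous independent binary tests, where $\Theta$ is the vertex set of a box. If $\Theta$ lies on no sphere, the linear map $(x,t)\mapsto(\vartheta\cdot x-|\vartheta|^2t/2)_{\vartheta\in\Theta}$ is injective on $\mathbb R^d\times\mathbb R$. The posterior then reveals the time and never returns.

### 2.2 Test Models and Round Trips

Fix an alternative $\theta\in\Theta\setminus\{0\}$ and put $P:=P_\theta$. Under $P$, the process $Y$ is a Brownian motion with drift $b:=\theta-c\ne0$.

A *test model* is any probability law $Q$ that is equivalent to $P$ on each $\mathcal F_t$. Its density process

$$M_t:=\frac{dQ}{dP}\Big|_{\mathcal F_t}$$

is a positive continuous $P$-martingale with $M_0=1$. Its $P$-almost sure limit $M_\infty$ equals $dQ/dP$ when $Q\ll P$.

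An agent who models $\theta$ by $Q$, and the baseline correctly, has beliefs $\pi_t$ with

$$\log\frac{\pi_t^\theta}{\pi_t^0}-\log\frac{p_t^\theta}{p_t^0}=\log\rho+\log M_t. \tag{2}$$

The constant $\rho$ is the ratio of the two prior odds.

**Definition 1.** The *round-trip error at tolerance* $\eta\ge0$, written $\Delta_\eta(Q)$, is the least $\varepsilon\in[0,\infty]$ such that, almost surely,

$$|Y_s-Y_t|\le\eta\quad\Longrightarrow\quad|\log M_s-\log M_t|\le\varepsilon\qquad\text{for all }s,t\ge0 .$$

This is a countable family of finite-horizon conditions, so it means the same under every locally equivalent law.

### 2.3 Standard Facts

*Harmonic* refers to the generator $\frac12\nabla^2+b\cdot\nabla$. Let $Y'$ be an independent copy of $Y$ under $P$, started at $x$ under $\mathbb P_x$. For closed $K$, put $h_K(x):=\mathbb P_x(Y'\text{ visits }K)$. This function is harmonic off $K$.

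1. For $d\le3$, the trace $Y[s,t]$, $s<t$, is almost surely non-polar: $Y'$ hits it with positive probability from every starting point. For $d\ge4$, $Y$ has no double points. See Dvoretzky et al. (1950) and Mörters & Peres (2010, Chapters 8–9); the drift is handled by Girsanov's theorem.

2. Every non-negative harmonic function on $\mathbb R^d$ has the form
$$u(y)=\int_S e^{(\vartheta-\theta)\cdot y}\,\nu(d\vartheta) \tag{3}$$
for a finite measure $\nu$ (Caffarelli & Littman 1982, applied to $e^{b\cdot y}u$). By Harnack's inequality, the non-negative harmonic functions on a ball with a given bound at its centre form a compact set under locally uniform convergence.

3. For $d=3$, the Green function is
$$G(x,z)=\frac{e^{b\cdot(z-x)-|b||z-x|}}{2\pi|z-x|}.$$
For $d\ge4$, $G(x,z)\le C|z-x|^{-(d-1)/2}$ when $|z-x|\ge1$.

When $d<3$ we may *pad* $Y$ with $3-d$ independent Wiener coordinates that the models ignore. Padding leaves $M$ unchanged and cannot increase $\Delta_0$.

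## 3 Main Results and Proof

The first lemma says that the places where the error has been large must be hard to reach.

**Lemma 1.** *Let $d\le3$ and $\Delta_0(Q)\le\varepsilon<\infty$. Put $K_{T,\lambda}:=\{Y_s:s\le T,\ M_s\ge\lambda\}$. Almost surely, for all $T,\lambda>0$,*

$$h_{K_{T,\lambda}}(0)\le e^{2\varepsilon}/\lambda. \tag{4}$$

*Proof.* By monotonicity it suffices to fix $T$ and $\lambda$. Write $K=K_{T,\lambda}$. For $0<\delta<T$, let $\sigma$ be the first time after $T$ at which $Y$ visits $Y[0,\delta]$. Let $\tau$ be the first time from $\sigma$ onwards at which it visits $K$.

If $\tau<\infty$, then $M_\tau\ge e^{-\varepsilon}\lambda$. Optional stopping gives, on $\{\sigma<\infty\}$,

$$e^{\varepsilon}\max_{[0,\delta]}M\ \ge\ M_\sigma\ \ge\ e^{-\varepsilon}\lambda\,h_K(Y_\sigma)\ \ge\ e^{-\varepsilon}\lambda\inf_{Y[0,\delta]}h_K .$$

The two outer terms are $\mathcal F_T$-measurable, and $P(\sigma<\infty\mid\mathcal F_T)>0$ by Fact 1. The inequality between them therefore holds almost surely.

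If $0\notin K$, let $\delta\downarrow0$ and use the continuity of $h_K$ at $0$. If $0\in K$, then $\lambda\le e^\varepsilon M_0$ and (4) is immediate. ∎

**Proposition 1.** *Let $d\le3$. A test model has $\Delta_0(Q)=0$ if and only if*

$$Q=\int_S P_\vartheta\,\nu(d\vartheta)$$

*for a probability measure $\nu$ on $S$. If in addition $Q\ll P$, then $Q=P$.*

*Proof.* By (1), such a mixture has $M_t=u(Y_t)$ with $u$ as in (3), so $\Delta_0=0$. Conversely, Appendix A shows that $\Delta_0=0$ forces $M_t=u(Y_t)$ for a deterministic positive harmonic function $u$. Then (1) and (3) identify $Q$. Finally, under the mixture $D_t/t$ converges to a limit with law $\nu$, so $Q\ll P$ forces $\nu=\delta_\theta$. ∎

The quantitative result needs two further lemmas, proved in Appendix B.

**Lemma 2.** *Let $d=3$, and let $Y$ and $Y'$ start at $0$. Almost surely, $Y'$ hits $Y[t,\infty)$ for every $t$.*

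**Lemma 3.** *Let $d\ge1$, $\eta>0$ and $\Delta_\eta(Q)\le\varepsilon<\infty$. For almost every path there is a positive harmonic function $u$, which may depend on the path, such that*

$$e^{-\varepsilon}u(Y_t)\le M_t\le e^{2\varepsilon}u(Y_t)\qquad\text{for all }t\ge0. \tag{5}$$

**Proposition 2.** *Put $C_d=2$ for $d\le3$ and $C_d=3$ for $d\ge4$. Let $\eta\ge0$, with $\eta>0$ if $d\ge4$.*

*(i) Every test model satisfies $M_\infty\le\exp\{C_d\,\Delta_\eta(Q)\}$, $P$-almost surely. In particular, for $Q\ll P$,*

$$\Delta_\eta(Q)\ \ge\ \frac1{C_d}\log\Big\|\frac{dQ}{dP}\Big\|_\infty. \tag{6}$$

*(ii) The constant is best possible. For every $\varepsilon>0$ there are test models $Q_n\sim P$ with*

$$\|dQ_n/dP\|_\infty=e^{C_d\varepsilon},\qquad\limsup_n\Delta_\eta(Q_n)\le\varepsilon .$$

*For $d\ge4$ and $\eta=0$, every test model has $\Delta_0(Q)=0$, so no bound of the form (6) holds.*

*Proof.* Let $\varepsilon=\Delta_\eta(Q)$, which we may assume finite.

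Suppose $d\le3$, and pad to $d=3$. We have $\Delta_0\le\varepsilon$. On $\{M_\infty>\lambda\}$, the union of the sets $K_{T,\lambda}$ over $T$ contains a tail $Y[t,\infty)$. Lemma 2 then gives $h_{K_{T,\lambda}}(0)\uparrow1$ as $T\to\infty$. By Lemma 1, $\lambda\le e^{2\varepsilon}$ whenever this event has positive probability.

Suppose $d\ge4$, and take $u$ from Lemma 3, with representing measure $\nu$. At $t=0$, (5) gives $\nu(S)=u(0)\le e^\varepsilon$. Almost surely there are times $t_k\to\infty$ with $|Y_{t_k}-bt_k|\le\sqrt{t_k}$. For $\vartheta\in S$ and $\xi=\vartheta-\theta$, we have $\xi\cdot b=-|\xi|^2/2$. Hence

$$e^{\xi\cdot Y_{t_k}}\le e^{|\xi|\sqrt{t_k}-|\xi|^2t_k/2}\le e^{1/2},$$

and the middle term tends to zero unless $\xi=0$. Dominated convergence, applied path by path, gives $u(Y_{t_k})\to\nu(\{\theta\})\le e^\varepsilon$. By (5), $M_\infty\le e^{3\varepsilon}$.

Part (ii) is proved in Appendix C. The last assertion follows from Fact 1. ∎

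**Remark 2.** Two different thresholds fall between dimensions three and four. The loss of double points produces the zero in the table. The change from $1/2$ to $1/3$ has another cause: for $d\ge4$, a second drifting path can avoid even a tube around the tail of the first. Lemma 2 is a continuous analogue of the random-walk intersection results discussed by Lyons et al. (2003).

## 4 Implications for Inference-adapted Dynamics

Consider a price or decision that is a strictly monotone function of the agent's odds on $\theta$. Suppose $d\le3$, $Q\ll P$ and $Q\ne P$. With positive probability, this quantity fails to return when the objective belief does. More precisely, for any $\Lambda<\|dQ/dP\|_\infty^{1/2}$, there is with positive probability a round trip over which the agent's odds change by a factor exceeding $\Lambda$, up or down. No dependence on past data built into $Q$ can prevent this.

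**Remark 3.** It matters that $M$ is a true martingale. For $d=2,3$ there is a positive continuous *local* martingale that returns whenever $Y$ does, yet is not a function of $Y$. In pricing terms, a bubble can hide path-dependence from every round trip.

Write $G(x,z)=e^{b\cdot(z-x)}g(|x-z|)$, so that $\nabla^2g=|b|^2g$ away from the origin. By the mean-value property, there is $\mu(r)>0$ such that

$$\int_{\mathbb B(z,r)}g(|x-z'|)\,dz'=\mu(r)\,g(|x-z|)\qquad\text{for }|x-z|\ge r .$$

Take $|z_0|=3$. Following Wolff (1921), fill the ball $\mathbb B(z_0,1)$, up to a null set, with disjoint balls $\mathbb B(z_i,r_i)$, where $z_1\ne z_0$. Then

$$u_0(x):=e^{-b\cdot x}g(|x-z_0|),\qquad u_1(x):=e^{-b\cdot x}\sum_{i\ge1}\frac{\mu(r_i)}{\mu(1)}\,g(|x-z_i|)$$

agree outside $\mathbb B(z_0,1)$ and differ near $z_1$.

Points are polar, so $u_0(Y)$ and each term of $u_1(Y)$ are positive continuous local martingales. The maximal inequality makes the series converge uniformly in probability, so $u_1(Y)$ is one too.

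Put $j=1$ if $Y$ leaves the unit ball before time $1$, and $j=0$ otherwise. The two functions agree along the path until $j$ is known, so $u_j(Y)$ is a continuous local martingale. It returns whenever $Y$ does. Given $Y_2$, both values of $j$ have positive probability, so $u_j(Y_2)$ is not a function of $Y_2$.

## 5 Implications for Inferential Error

Equation (2) is the log-odds form of the decomposition in Wren (2025): a fixed bias $\log\rho$ and a model error $\log M_t$. In the binary setting of that note, the second component can be bounded on both sides, without assuming $Q\ll P$.

**Proposition 3.** *Let $\Theta=\{0,\theta\}$, and let $Q$ be a test model with $Q\perp P_0$. Almost surely,*

$$\sup_{t\ge0}|\log M_t|\le2\Delta_0(Q),$$

*and the constant $2$ is best possible.*

*Proof.* Orient the line so that $\theta>0$, and let $\varepsilon=\Delta_0(Q)<\infty$. Under $P$, the path surely reaches every positive level. Lemma 1 therefore gives $M_t\le e^{2\varepsilon}$ whenever $Y_t\ge0$.

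The proof of Lemma 1 also applies to the $P_0$-martingale $M_te^{\theta Y_t}$, which has the same round-trip error. It gives $M_te^{\theta Y_t}\le e^{2\varepsilon}$ whenever $Y_t\le0$. Thus $Q\le e^{2\varepsilon}(P+P_0)$ on every $\mathcal F_t$, and hence on the whole path space. Since $Q\perp P_0$, we get $Q\le e^{2\varepsilon}P$, so $M\le e^{2\varepsilon}$.

Optional stopping now applies to the bounded martingale $M$. If $Y_t\le0$, the path surely reaches $0$, where $M\ge e^{-\varepsilon}$. Hence $M_t\ge e^{-\varepsilon}$.

If $Y_t>0$, then with positive conditional probability the path returns to $0$, at a time $\sigma$. From there it surely comes back to $Y_t$, where $M\le e^\varepsilon M_t$. Hence $e^{-\varepsilon}\le M_\sigma\le e^\varepsilon M_t$ on that event, and so $M_t\ge e^{-2\varepsilon}$ almost surely.

Sharpness follows from Proposition 2(ii). ∎

With several hypotheses, prior bias is no longer the only path-independent error. For $d\ge2$, a wrong drift $\vartheta\in S\setminus\Theta$ gives the model error $(\vartheta-\theta)\cdot Y_t$, which returns whenever the objective belief does. For $d\le3$, Proposition 1 shows that mixtures of drifts on $S$ exhaust the possibilities.

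Among models $Q\ll P$, round-trip error controls misspecification globally. In the cases covered by (6), the total variation distance between $Q$ and $P$ is at most $1-e^{-C_d\Delta_\eta(Q)}$.

## Appendix A: Proof of Proposition 1

Assume $\Delta_0(Q)=0$, and pad to $d=3$. We show that $M=u(Y)$ for a deterministic positive harmonic function $u$. Since $M$ is independent of the padding, $u$ then cannot depend on the added coordinates.

**Step 1: $M$ is bounded wherever $Y$ is bounded.** Put

$$\Xi_t:=\sup_x\int_t^{t+1}|Y_s-x|^{-3/2}\,ds .$$

This variable is independent of $\mathcal F_t$, and its law does not depend on $t$. We first check that it is square-integrable.

For a dyadic cube $J$ of side $2^{-j}$, let $\tau_J$ be the time spent in $J$ during $[0,1]$. Fact 3 gives $\sup_x\int_JG(x,z)\,dz\le C4^{-j}$. By the Markov property (Kac's moment formula),

$$E\tau_J^8\le8!\,(C4^{-j})^7\,E\tau_J .$$

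Since $\sum_J\tau_J=1$, it follows that $\|\max_J\tau_J\|_8\le C2^{-7j/4}$. A ball of radius $2^{-j}$ meets at most $27$ such cubes. Decomposing $|Y_s-x|$ dyadically, we get

$$\|\Xi_0\|_8\le1+C\sum_{j\ge0}2^{3j/2}\,2^{-7j/4}<\infty .$$

Now fix $t$. Put

$$A_\lambda:=\{s\in[t,t+1]:M_s\ge\lambda\},\qquad Y^*:=\max_{[t,t+1]}|Y|,\qquad a:=2|b|+1 .$$

The function $V(x):=\int_{A_\lambda}G(x,Y_s)\,ds$ is the bounded potential of a measure carried by $K_{t+1,\lambda}$. The maximum principle and Lemma 1 give

$$V(0)\le h_{K_{t+1,\lambda}}(0)\,\sup V\le\lambda^{-1}\sup V .$$

Fact 3 and Hölder's inequality give

$$2\pi V(0)\ge|A_\lambda|\,e^{-aY^*},\qquad2\pi\sup V\le|A_\lambda|^{1/3}\,\Xi_t^{2/3}.$$

Hence $|A_\lambda|\le\lambda^{-3/2}e^{3aY^*/2}\,\Xi_t$. Integrating over $\lambda$,

$$\int_t^{t+1}M_s^{5/4}\,ds\le1+5e^{3aY^*/2}\,\Xi_t .$$

Because $M$ is a true martingale, Jensen's inequality yields

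$$M_t^{5/4}\le E\Big[\int_t^{t+1}M_s^{5/4}\,ds\ \Big|\ \mathcal F_t\Big]\le Ce^{3a|Y_t|/2}. \tag{A1}$$

The last step uses Cauchy–Schwarz and the exponential moments of $\max_{[t,t+1]}|Y_s-Y_t|$. The constant is deterministic and independent of $t$. By continuity, (A1) holds almost surely for all $t$.

**Step 2: along each path, $M$ is a harmonic function of $Y$.** Let $O$ and $O'$ be the open balls about $0$ of radii $r$ and $r+1$. By (A1), $M_t\le C_r$ whenever $Y_t\in\overline{O'}$. Since $\Delta_0=0$, the formula $U_n(Y_s):=M_s$ defines a continuous function on $K_n:=Y[0,n]$.

Hold $Y$ fixed. Let $\tau$ be the first time, from its exit from $O$ onwards, at which $Y'$ belongs to $K_n\cup\partial O'$. For $x\in O$ put

$$f_n(x):=\mathbb E_x[U_n(Y'_\tau);\,Y'_\tau\in K_n],\qquad g_n(x):=\mathbb P_x(Y'_\tau\notin K_n).$$

Both functions are harmonic in $O$, and $0\le f_n\le C_r$. Apply optional stopping to $M$, from time $t$ to the corresponding stopping time of $Y$. This gives

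$$f_n(Y_t)\le M_t\le f_n(Y_t)+C_r\,g_n(Y_t)\qquad\text{if }t\ge n,\ Y_t\in O. \tag{A2}$$

It holds first for rational $t$, and then for all $t$ by continuity.

Let $R$ be the locally equivalent law under which $Y$ is an Ornstein–Uhlenbeck process. Then (A2) also holds $R$-almost surely. Under $R$, the process $Y$ visits every non-polar compact set at arbitrarily late times. Indeed, the probability of hitting such a set at a positive time is positive and lower semicontinuous in the starting point. It is therefore bounded below on the unit ball, to which $Y$ keeps returning, and Lévy's zero–one law applies.

We use this twice. First, the piece of $Y'$ between its exit from $O$ and its arrival at $\partial O'$ is non-polar and independent of $Y$. So $K_n$ eventually meets it, and Fubini's theorem gives $g_n(0)\to0$, $R$-almost surely. By Harnack's inequality, $g_n\to0$ locally uniformly. Along a path-dependent subsequence, $f_n$ converges locally uniformly to a harmonic function $f\ge0$.

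Second, take rational $s<s'$ with $Y[s,s']\subset O$. This trace is non-polar, so it is revisited after every time $n$. Since $\Delta_0=0$, (A2) gives $s_n\in[s,s']$ with

$$|M_{s_n}-f_n(Y_{s_n})|\le C_r\,g_n(Y_{s_n}).$$

Passing to a further subsequence, $M=f(Y)$ at some time in $[s,s']$. By continuity, $M_t=f(Y_t)$ whenever $Y_t\in O$.

The trace of $Y$ is dense under $R$, so the functions obtained for different integers $r$ agree. They define a harmonic function $u_\omega\ge0$ on $\mathbb R^3$ with $u_\omega(0)=1$ and $M_t=u_\omega(Y_t)$ for all $t$.

**Step 3: $u_\omega$ is deterministic.** By scaling and Blumenthal's zero–one law, almost surely every rational ball contains $kY_{1/k^2}$ for infinitely many integers $k$.

On this event, no non-zero real-analytic function $F$ vanishes on an initial trace $Y[0,\delta]$. To see this, let $F_l$ be its lowest non-zero homogeneous term, of degree $l$. Then $k^lF(x/k)\to F_l(x)$ locally uniformly, and $|F_l|$ is bounded away from zero on some rational ball. Harmonic functions are analytic, so each initial piece of $(Y,M)$ determines $u_\omega$.

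Let $\mathcal C$ be a closed subset of the compact metrisable space of positive harmonic functions with $u(0)=1$. For every $\delta>0$, the event $\{u_\omega\in\mathcal C\}$ agrees almost surely with the $\mathcal F_\delta$-event

$$\Big\{\inf_{u\in\mathcal C}\ \max_{t\le\delta}|M_t-u(Y_t)|=0\Big\}.$$

By Blumenthal's law it has probability $0$ or $1$. Thus $u_\omega$ is $R$-almost surely equal to a fixed function $u$. Local equivalence gives $M=u(Y)$ under $P$ as well. ∎

## Appendix B: Proofs of Lemmas 2 and 3

Call $b\cdot x/|b|$ the *height* of a point $x$.

*Proof of Lemma 2.* Let $T_n$ and $T'_n$ be the first passage times of $Y$ and $Y'$ to height $n$. Then $Z_n:=Y_{T_n}-Y'_{T'_n}$ is a planar random walk with mean zero and finite variance. By the Chung–Fuchs recurrence theorem, $|Z_n|\le1$ infinitely often.

Almost surely, $Y[0,T_1]$ contains a non-polar compact set $K$ whose heights lie in $(0,1)$. The probability that $Y'$ hits $K$ before reaching height $1$ is positive and continuous in its starting point on the plane of height $0$. Its minimum over the unit disc is therefore positive. Let $\alpha>0$ be the expectation of this minimum.

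Condition on the two paths up to $T_n$ and $T'_n$. By the strong Markov property, on $\{|Z_n|\le1\}$ the pieces $Y[T_n,T_{n+1}]$ and $Y'[T'_n,T'_{n+1}]$ meet with conditional probability at least $\alpha$. The conditional Borel–Cantelli lemma shows that they meet for infinitely many $n$. ∎

*Proof of Lemma 3.* Fix $T,\delta>0$ and an open ball $O$ about $0$. Let $E_0\in\mathcal F_T$ be the event that $Y[0,T]\subset O$ and that no non-negative function $f$, harmonic in $O$, satisfies

$$e^{-\varepsilon}f(Y_s)\le M_s\le e^{2\varepsilon+\delta}f(Y_s)\qquad\text{for all }s\le T. \tag{B1}$$

This event is measurable by Harnack compactness, since (B1) implies $f(0)\le e^\varepsilon$. Suppose that $P(E_0)>0$.

Cover $\overline O$ by open balls $J_1,\dots,J_N$ of diameter at most $\eta$. We construct decreasing events $E_j$ of positive probability, each determined by a finite time, and constants $a_j>0$. Almost surely on $E_j$, they will satisfy

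$$a_j\le M_t\le e^{\varepsilon+\delta}a_j\qquad\text{whenever }Y_t\in J_j. \tag{B2}$$

Given $E_{j-1}$, choose a sub-event $E'$ of positive probability, determined by a finite time, on which $J_j$ has been visited with $M$ above some positive constant. Put

$$a_j:=\operatorname*{ess\,inf}_{E'}\ \inf\{M_t:t\ge0,\ Y_t\in J_j\}.$$

Since $\Delta_\eta\le\varepsilon$, we have $0<a_j<\infty$. Let $E_j$ be the part of $E'$ on which a value below $e^\delta a_j$ has been seen in $J_j$ by some fixed time. This has positive probability if the time is large enough. The lower bound in (B2) holds by the definition of $a_j$, and the upper bound by $\Delta_\eta\le\varepsilon$.

For $z\in\partial O$, put $a(z):=a_j$, where $j$ is the first index with $z\in J_j$. Let $f(x)$ be the expectation under $\mathbb P_x$ of $a$ at the exit point from $O$. Choose $t\ge T$ strictly later than a time that determines $E_N$. On $E_N\cap\{Y_t\in O\}$, optional stopping and (B2) give

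$$f(Y_t)\le M_t\le e^{\varepsilon+\delta}f(Y_t).$$

Conditionally on that earlier time, $Y_t$ has full support. It can therefore fall arbitrarily close to any of the points $Y_s$, $s\le T$. Using $\Delta_\eta\le\varepsilon$ and the continuity of $f$, we obtain (B1) almost surely on $E_N$. This contradicts $E_N\subset E_0$, so $P(E_0)=0$.

Finally, along countable sequences, let $T\to\infty$, $O\uparrow\mathbb R^d$ and $\delta\downarrow0$. For almost every path, choose the balls large enough to contain $Y[0,T]$. Harnack compactness then gives a limit $u$ that satisfies (5). ∎

## Appendix C: Extremal Test Models

Fix $\varepsilon>0$ and $\eta\ge0$. Put $v=e^\varepsilon$ and $\beta=|b|$, and let $y_t$ be the height of $Y_t$. Then $e^{-2\beta y_t}$ is a local martingale.

For small $\delta>0$ we build a continuous local martingale $M$, with $M_0=1$, that is bounded and bounded away from zero. It defines a test model $Q=M_\infty P\sim P$. The sign $\approx$, and all stated ranges of $M$, allow factors that tend to $1$ uniformly as $\delta\downarrow0$.

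A *climb* from a value $x$ towards $x'>x$, begun at a stopping time $\sigma$, is the process

$$M_t=x'-(x'-x)\,e^{-2\beta(y_t-y_\sigma)} .$$

The climb *fails* if $y$ falls to $y_\sigma-\delta$. In that case $M$ is frozen forever, at a value $\approx x$.

### C.1 The Constant 2

Put $L=1/\delta$, and take $\delta$ so small that $L/2>\eta+\delta$.

*Phase 1.* Climb from $1$ towards $v$ until $y=L$. The values lie in $[1,v]$, and they are $\approx v$ at heights of at least $L/2$.

*Phase 2.* Climb from the current value towards $v^2$, forever. The values lie in $[v,v^2]$. Before any failure, they are taken at heights of at least $L-\delta$.

Two values from the same phase differ by a factor of at most $\approx v$. If a point of Phase 1 is within $\eta$ of a point of Phase 2 before failure, its height exceeds $L/2$, so its value is $\approx v$. A value frozen in Phase 2 is $\approx v$, which is within a factor $\approx v$ of every other value. Thus $\Delta_\eta\le\varepsilon+o(1)$.

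With positive probability neither climb fails, and then $M_\infty=v^2$. Since $M\le v^2$, this proves Proposition 2(ii) for $d\le3$.

### C.2 The Constant 3

Let $d\ge4$ and $\eta>0$. Run Phases 1 and 2 as above, but end Phase 2 at the first time $\sigma_0$ at which $y=L'$. The level $L'\ge4L$ is chosen below. During Phase 2, and before any failure, $M\approx v^2$ at heights of at least $L'/2$.

Let $H$ be the half-space of heights at most $L+\eta$. Consider a closed ball of radius $1+\eta$ whose centre $z$ has height $l\ge L'-1$. The function $G(\cdot,z)$ is superharmonic and bounded below on this ball. By Fact 3, the ball is hit from any point of $H$ with probability at most

$$\varphi(l):=C\,(l-L)^{-(d-1)/2}.$$

*Phase 3.* Let $\sigma_{j+1}$ be the first time after $\sigma_j$ at which $Y$ is at distance $1$ from $Y_{\sigma_j}$. Let $\zeta$ be the earlier of:

- the first time after $\sigma_0$ at which $y=L'-\delta$;
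- the first $\sigma_j$ for which $\sum_{i\le j}\varphi(y_{\sigma_i})>\delta$.

The sequence $y_{\sigma_j}-L'$ is a random walk with positive mean, whose law does not depend on $L'$. With positive probability, $y$ never falls to $L'-\delta$. On that event, the law of large numbers and dominated convergence show that $\sum_j\varphi(y_{\sigma_j})\to0$ as $L'\to\infty$. **This uses $(d-1)/2>1$.** We can therefore choose $L'$ so that, on $\{\sigma_0<\infty\}$, the constant $q:=P(\zeta=\infty\mid\mathcal F_{\sigma_0})$ satisfies

$$0<q\le1-e^{-2\beta\delta}.$$

For $\sigma_0\le t\le\zeta$, set

$$M_t=w+(v^3-w)\,P(\zeta=\infty\mid\mathcal F_t),\qquad w:=\frac{M_{\sigma_0}-qv^3}{1-q}\approx v^2 .$$

The values lie in $[v^2,v^3]$. If $\zeta=\infty$, then $M_\infty=v^3$. Otherwise $M_\zeta=w$.

*Phase 4.* Suppose $\zeta<\infty$. Let $K$ be the union of the closed balls of radius $1+\eta$ about the points $Y_{\sigma_i}$ with $\sigma_i<\zeta$. It contains the $\eta$-neighbourhood of the trace of Phase 3. By the definition of $\zeta$, we have $h_K\le\delta$ on $H$. For $L'$ large, $K$ is at positive distance from $H$, and $h_H\le\delta$ on $K$.

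From time $\zeta$, alternate between the following two rules. In each, $\sigma$ is the time at which the rule begins.

- Starting in $K$ at value $w$, and until $Y$ hits $H$, set
$$M_t=v+(w-v)\,\frac{1-h_H(Y_t)}{1-h_H(Y_\sigma)} .$$
- Starting in $H$ at value $v$, and until $Y$ hits $K$, set
$$M_t=w-(w-v)\,\frac{1-h_K(Y_t)}{1-h_K(Y_\sigma)} .$$

Each rule gives a continuous martingale. If it ends, it does so at the starting value of the next rule. Only finitely many switches occur in finite time. Throughout Phase 4 the values lie in $[v,v^2]$, with $M\approx v$ on $H$ and $M\approx v^2$ on $K$.

*Verification.* If Phase 1 or 2 fails, the check in C.1 applies. Otherwise take two points of the path within distance $\eta$. If they belong to the same phase, or to Phases 2 and 4, both values lie in one of $[1,v]$, $[v,v^2]$ and $[v^2,v^3]$. Points of Phases 1 and 3 are never that close. The remaining cases are:

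| Phases | Location | Consequence |
|---|---|---|
| 1 and 2 | heights above $L/2$ | the Phase 1 value is $\approx v$ |
| 1 and 4 | in $H$ | the Phase 4 value is $\approx v$ |
| 2 and 3 | heights above $L'/2$ | the Phase 2 value is $\approx v^2$ |
| 3 and 4 | in $K$ | the Phase 4 value is $\approx v^2$ |

In every case the two values differ by a factor of at most $\approx v$. Hence $\Delta_\eta\le\varepsilon+o(1)$, while $\|M_\infty\|_\infty=v^3$. This proves Proposition 2(ii) for $d\ge4$. ∎
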